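\documentclass[final]{siamart171218}

\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\by}{{\bf y}}
\newcommand{\be}{{\boldsymbol \epsilon}}
\newcommand{\fd}{f^\dagger}
\def\HS{{\rm HS}}

\title{Relaxed least squares approximations and sharp minimax rates in linear statistical inverse learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the recovery of a function from $N$ noisy, randomly placed point values of its image under a linear operator. Smoothness $s$ and ill-posedness $t$ are measured along a fixed scale of finite-dimensional subspaces. Helin obtained the rate $N^{-s/(2s+t+1)}$ for least squares in these subspaces, assuming $2s-t+1>0$, a fixed noise level and uniformly bounded Galerkin projections. We determine the minimax rate without these three restrictions. The first is unnecessary. Removing the second adds the term $N^{-s/t}$, with no logarithmic factor. Removing the third changes the exponent: we find the sharp rate for every polynomial growth of the projections, including an elbow at $s=t$ and the threshold of consistency. The bounds match up to constants for all sample sizes and noise levels, and they are attained by an explicit estimator that is linear in the observations.
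\end{abstract}

\begin{keywords}
Statistical learning, inverse problems, regularization by projection, multilevel methods, minimax optimality.
\end{keywords}

\begin{AMS}
62G08, 62G20, 65J20, 68Q32.
\end{AMS}

\section{Introduction}

In statistical inverse learning, an unknown $f$ is observed through an ill-posed operator at points drawn from a distribution that is itself unknown. Blanchard and M\"ucke \cite{BM} established minimax rates when the smoothness of $f$ is expressed through the normal operator of the problem. Helin \cite{Helin} instead expressed both smoothness and ill-posedness through a prescribed discretization scheme, and derived convergence rates for the least squares, or maximum likelihood (ML), estimator in the discretization spaces.

The main theorem of \cite{Helin} has three restrictions. The unknown must be smooth enough relative to the ill-posedness. The noise level is fixed as the sample size grows. Finally, a cross condition requires the Galerkin projections of the problem to be uniformly bounded. This last condition involves the unknown design distribution and is the hardest to verify. In this paper we find the minimax rate when all three are removed. In particular, we show that polynomial growth of the Galerkin projections slows down every estimator, and we determine by how much.

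We now fix the setting. Let $\dom\subset\R^d$ be a Borel set and $\cH$ a real, separable, infinite-dimensional Hilbert space. Let $A$ be a bounded one-to-one linear map from $\cH$ into a reproducing kernel Hilbert space $H_k$ on $\dom$ with a bounded measurable kernel. After normalization,
\begin{equation}\label{eq:feature}
Af(x)=\ip{f}{\varphi(x)},\qquad \norm{\varphi(x)}\le 1,
\end{equation}
where $\varphi(x)=A^*k(x,\cdot)$. Nothing else about $A$ is used. We observe
\[
y_i=A\fd(x_i)+\delta\epsilon_i,\qquad i=1,\dots,N,
\]
where $\delta\ge0$, the $x_i$ are drawn from a \emph{design measure} $\nu$, the $\epsilon_i$ are standard normal, and all these variables are independent. Write $X=(x_i)_{i=1}^N$ and $\Phi f=(Af(x_i))_{i=1}^N$, so that $\by=\Phi\fd+\delta\be$. The space $\R^N$ carries the norm $\norm{\by}_N^2=N^{-1}\sum_i y_i^2$. The empirical and limiting normal operators are
\[
B_X=\Phi^*\Phi=\frac1N\sum_{i=1}^N\varphi(x_i)\otimes\varphi(x_i),\qquad B_\nu=\E B_X .
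\]

\begin{definition}
Subspaces $V_1\subset V_2\subset\dots\subset\cH$ are \emph{admissible} if $\dim V_n=n$ and their union is dense. We denote the orthogonal projection onto $V_n$ by $P_n$, and put $P_0=0$ and $Q_n=I-P_n$.
\end{definition}

Fix admissible subspaces and an orthonormal basis $(e_i)$ with $V_n={\rm span}\{e_1,\dots,e_n\}$. For $s,R>0$, the source set of \cite{Helin} is
\[
\Theta(s,R)=\{f\in\cH : \norm{Q_nf}\le R(n+1)^{-s}\text{ for all }n\ge0\}.
\]
Let $\lambda_n$ be the smallest eigenvalue of $P_nB_\nu P_n$ on $V_n$, and let $G_n=(P_nB_\nu P_n)^+B_\nu$ be the Galerkin projection, where $+$ denotes the pseudoinverse. We consider the classes
\begin{align*}
\cP^>(t,D_1)&=\{\nu : \lambda_n\ge D_1n^{-t}\text{ for all }n\in\N\},\\
\cP^<(t,D_3)&=\{\nu : \lambda_n\le D_3n^{-t}\text{ for all }n\in\N\},\\
\cP^\times(\gamma,D_2)&=\{\nu : \norm{G_nQ_n}\le D_2n^{\gamma}\text{ for all }n\in\N\}.
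\end{align*}
The cross condition of \cite{Helin} is the case $\gamma=0$. By lemma \ref{lem:classes} below, $\cP^>$ is empty unless $t>1$, and on $\cP^>$ the cross condition with $\gamma=t/2$ holds automatically. We therefore assume throughout that
\[
t>1\qquad\text{and}\qquad 0\le\gamma\le t/2 .
\]
Our upper bounds hold on the class
\[
\cP^\star(t,\gamma,D)=\{\nu : B_\nu+n^{2\gamma-t}Q_n\ge D^{-1}n^{-t}I\text{ for all }n\in\N\},
\]
which contains $\cP^>(t,D_1)\cap\cP^\times(\gamma,D_2)$ for $D=D_1^{-1}+(1+D_2)^2$.

Suppose $s>\gamma$; the range $s\le\gamma$ is settled in proposition \ref{prop:degenerate}. For $m\in\N$ put
\[
M=m^{\frac{s}{s-\gamma}}\qquad\text{and, if }2s>t,\qquad m_*=m^{\frac{2s-1}{2s-t}} .
\]
We say that the parameters are in \emph{case} I if $\gamma(2s-1)\le s(t-1)$. Otherwise they are in \emph{case} II, III or IV according as $s<t$, $s>t$ or $s=t$. The variance function $v$ and the rate function $\psi$ are defined as follows, with $\psi(0)=0$.
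\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|c|c}
\text{case}& v(m)&\psi(z)\\ \hline
\text{I}& mM^t& z^{\frac{2s(s-\gamma)}{(2s+1)(s-\gamma)+st}}\\
\text{II}& M^{2t-2\gamma}& z^{\frac{s-\gamma}{s+t-2\gamma}}\\
\text{III}& m\,m_*^t& z^{\frac{s(2s-t)}{2s^2+s-t}}\\
\text{IV}& m^{2s}\log(em)& z^{\frac12}\log^{\frac14}(e+1/z)
\end{array}
\]

Our estimator replaces the constraint $f\in V_n$ by a penalty, that is, it is built from the \emph{relaxed least squares} functionals
\begin{equation}\label{eq:relaxed}
\norm{\Phi f-\by}_N^2+n^{2\gamma-t}\norm{Q_nf}^2 .
\end{equation}
Each direction of $V_m$ is read off at its own level $n\in[m,2M)$, and the procedure is applied to successive residuals on disjoint parts of the sample. The result $\hat f_m\in V_m$ is defined in \eqref{eq:iteration}. It is linear in $\by$ and does not use $\nu$. Its probabilistic error is as follows.

\begin{theorem}\label{thm:prob}
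Let $s>\gamma$, $\nu\in\cP^\star(t,\gamma,D)$ and $\fd\in\Theta(s,R)$. Let $m$ be a power of two and let $0<\eta<1$ satisfy
\begin{equation}\label{eq:eta}
\log(8/\eta)\le NM^{-t}.
\end{equation}
Then, with probability at least $1-\eta$,
\[
\|\hat f_m-\fd\|\le C\left[Rm^{-s}+\delta\sqrt{\frac{v(m)\log(8/\eta)}{N}}\,\right],
\]
where $C$ depends only on $s,t,\gamma$ and $D$.
\end{theorem}

For the error in expectation, write $\norm{\xi}_{L^p}=(\E\norm{\xi}^p)^{1/p}$ and
\[
\varrho=\frac{\delta}{R\sqrt N},\qquad
a=\min\left\{1,\ \psi(\varrho)+N^{-\frac{s-\gamma}{t}}\right\}.
\]

\begin{theorem}\label{thm:exp}
Let $s>\gamma$. Let $m$ be the largest element of $\{1,2,4,\dots\}$ with $2m\le a^{-1/s}$ and put $\hat f=\hat f_m$. If there is no such $m$, put $\hat f=0$. For all $p>0$, $N\ge1$, $\delta\ge0$ and $R>0$,
\[
\sup_{\nu\in\cP^\star(t,\gamma,D)}\ \sup_{\fd\in\Theta(s,R)}\|\hat f-\fd\|_{L^p}\le C_p\,Ra,
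\]
where $C_p$ depends only on $p,s,t,\gamma$ and $D$.
\end{theorem}

Both terms of the rate are sharp, even if the design measure is known.

\begin{theorem}\label{thm:minimax}
There is an operator $A$ satisfying \eqref{eq:feature}, depending only on the basis $(e_i)$, with the following property. Let $s>\gamma$, $0<D_1<1/\zeta(t)$, $D_2>0$ and $D_3\ge2^tD_1$, where $\zeta(t)=\sum_{i\ge1}i^{-t}$, and put
\[
\cP'=\cP^>(t,D_1)\cap\cP^\times(\gamma,D_2)\cap\cP^<(t,D_3).
\]
For all $p>0$, $N\ge1$, $\delta\ge0$ and $R>0$,
\[
\sup_{\nu\in\cP'}\ \inf_{\tilde f}\ \sup_{\fd\in\Theta(s,R)}\|\tilde f-\fd\|_{L^p}\ge c_p\,Ra,
\]
where the infimum is over all estimators and $c_p>0$ depends only on $p,s,t,\gamma,D_1$ and $D_2$. Consequently, the minimax risk over $\cP'\times\Theta(s,R)$ is of order $Ra$.
\end{theorem}

\begin{remark}
For $\gamma=0$ we are in case I, with $M=m$, $v(m)=m^{t+1}$ and
\[
Ra=R\min\left\{1,\ \left(\frac{\delta}{R\sqrt N}\right)^{\frac{2s}{2s+t+1}}+N^{-\frac st}\right\}.
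\]
In \cite[Thm.~1.3]{Helin} the first term is obtained for $2s-t+1>0$, as $N\to\infty$ with $\delta$ and $R$ fixed. Theorem \ref{thm:exp} holds for all $s,N,\delta,R$ and needs no norm cut-off. In \cite[Thm.~1.2]{Helin} the counterpart of \eqref{eq:eta} has $\sqrt N$ in place of $N$, and the error bound has $\log(8/\eta)$ in place of its square root. Proposition \ref{prop:ML} shows in addition that, at a fixed noise level, the ML estimator itself does not need $2s-t+1>0$.

Theorem \ref{thm:minimax} concerns one operator, so it shows optimality among bounds that are valid for all $A$. The lower bound in \cite[Thm.~1.4]{Helin} is stated for a general operator. Its proof uses upper bounds on $B_\nu$ in all directions of a coordinate block, whereas $\cP^<$ only concerns the smallest eigenvalue. We do not rely on it.
\end{remark}

\begin{remark}
Taking $\gamma=t/2$ gives the minimax rate under the sole assumption $\nu\in\cP^>(t,D_1)$. For $s>t/2$ it is $R\min\{1,\psi(\varrho)+N^{\frac12-\frac st}\}$, where
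\[
\psi(\varrho)=\begin{cases}
\varrho^{1-\frac{t}{2s}},& t/2<s<t,\\
\varrho^{\frac12}\log^{\frac14}(e+1/\varrho),& s=t,\\
\varrho^{\frac{s(2s-t)}{2s^2+s-t}},& s>t.
\end{cases}
\]
By proposition \ref{prop:degenerate}, the rate is logarithmic for $s=t/2$, and no estimator is uniformly consistent for $s<t/2$. For every $\gamma>0$ the exponent of $\psi$ is smaller than $2s/(2s+t+1)$. Thus the rate of \cite{Helin} tolerates no polynomial growth of the Galerkin projections.
\end{remark}

\subsection{Literature overview}

For regularization by projection, see \cite{Natterer}, and see \cite{MP} for the white noise model. Least squares projection in the domain can diverge \cite{Seidman}. Its convergence is governed by the oblique projections $G_n$, as reviewed in \cite{Kindermann}.

For random design, the closest work is \cite{Helin}, together with its adaptation to Hilbert scales in the survey \cite{AHM}. Spectral methods are analysed in \cite{BM} and, under link conditions, in \cite{RM}. More recent work treats $\ell^1$ penalties \cite{RBHR} and random projections \cite{WW}, under source conditions of other types. To our knowledge, neither the rates for $\gamma>0$ nor the sharp rate at all noise levels for $\gamma=0$ has been obtained before.

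Minimax rates that stay sharp as the noise vanishes are derived in \cite{DNPPS} for direct observations of Besov functions at chosen points. For a given design distribution and an ellipsoidal constraint, \cite{PWX} characterizes the minimax risk by a variational problem. Noiseless rates for stochastic gradient descent under spectral source conditions appear in \cite{BBG}.

Several of our tools come from earlier work. Leaving a finite-dimensional subspace unpenalized is classical in spline smoothing \cite{Wahba}. Iterating on residuals with geometrically growing independent samples is the method used by Krieg \cite{Krieg} for $L^2$-approximation with a chosen sampling density. Estimates in expectation are used in \cite{MR} to avoid the logarithms of matrix concentration in ridge regression. Proposition \ref{prop:ML} adapts the argument of Cohen, Davenport and Leviatan \cite{CDL}, and the lower bounds use Assouad's method \cite{Tsybakov}. The main new ingredients are the design-dependent choice of a level for each direction and the design measures of section \ref{sec:minimax}.

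Section \ref{sec:prelim} collects preliminary facts. In section \ref{sec:conc} we construct the estimator and prove theorem \ref{thm:prob}. Theorems \ref{thm:exp} and \ref{thm:minimax} are proved in sections \ref{sec:exp} and \ref{sec:minimax}, and section \ref{sec:concl} concludes.

\section{Mathematical preliminaries}\label{sec:prelim}

Below, $C$ and $c$ are positive constants depending only on $s,t,\gamma$ and the constants of the design class. Dependence on $p$ is shown by a subscript. We write $\norm{f}_\nu^2=\ip{B_\nu f}{f}$. By \eqref{eq:feature}, both $B_\nu$ and $B_X$ have trace at most one.

\begin{lemma}\label{lem:classes}
Let $\nu\in\cP^>(t,D_1)$. Then $D_1\sum_i i^{-t}\le1$ and $\nu\in\cP^\times(t/2,D_1^{-1/2})$. If also $\nu\in\cP^\times(\gamma,D_2)$, then $\nu\in\cP^\star(t,\gamma,D)$ with $D=D_1^{-1}+(1+D_2)^2$.
\end{lemma}

\begin{proof}
Summing $\norm{e_i}_\nu^2\ge D_1i^{-t}$ gives the first claim. Since $G_n$ is the projection onto $V_n$ that is orthogonal with respect to $\norm{\cdot}_\nu$,
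\[
\norm{G_nf}\le D_1^{-1/2}n^{t/2}\norm{G_nf}_\nu\le D_1^{-1/2}n^{t/2}\norm{f}_\nu .
\]
As $\norm f_\nu\le\norm f$, the second claim follows. Finally, $f=G_nf+(I-G_n)Q_nf$ gives
\[
\norm f\le D_1^{-1/2}n^{t/2}\norm f_\nu+(1+D_2)n^\gamma\norm{Q_nf}.
\]
By the Cauchy--Schwarz inequality, $\norm f^2\le Dn^t(\norm f_\nu^2+n^{2\gamma-t}\norm{Q_nf}^2)$.
\end{proof}

Define the diagonal operator $\Lambda_n$ by $\Lambda_ne_i=0$ for $i\le n$ and $\Lambda_ne_i=(n/i)^{s/2}e_i$ for $i>n$. Put $\kappa=(1-2^{-s})^{-1}$.

\begin{lemma}\label{lem:tail}
If $f\in\Theta(s,R)$ and $n\in\N$, then $Q_nf=\Lambda_nz$ for some $z$ with $\norm z\le CRn^{-s}$. Moreover, for every $m\in\N$ and every design $X$,
\[
\sum_{j\ge0}\norm{\Phi\Lambda_{2^jm}}_\HS^2\le\kappa .
\]
\end{lemma}

\begin{proof}
The first claim follows from
\[
\sum_{i>n}(i/n)^s\ip{f}{e_i}^2\le\sum_{l\ge0}2^{(l+1)s}\norm{Q_{2^ln}f}^2\le2^s\kappa R^2n^{-2s}.
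\]
The sum in the second claim equals $\sum_i\ip{B_Xe_i}{e_i}\sum_{j:\,2^jm<i}(2^jm/i)^s$, and the inner sum is at most $\kappa$.
\end{proof}

For $s>\gamma$, define the \emph{critical level} by $\bar n=M$ in cases I and II, and by $\bar n=m_*$ in case III.

\begin{lemma}\label{lem:arith}
Let $s>\gamma$ and $m\in\N$.
\begin{itemize}
\item[(i)] In case I, $m\le M^{t-2\gamma}$. In the other cases, $M^{t-2\gamma}\le m$, $2s>t$ and $1<\frac{2s-1}{2s-t}<\frac{s}{s-\gamma}$.
\item[(ii)] In cases II and III, $v(m)=m^{2s}\bar n^{2t-2s}$. In all cases, $v(m)\ge m^{t+1}$ and $v(m)/m$ is non-decreasing.
\item[(iii)] If $m^{-s}\ge\psi(\varrho)$, then $\varrho^2m^{2s}v(m)\le C$. If $m^{-s}\le\psi(\varrho)$, then $\varrho^2m^{2s}v(m)\ge c$.
\end{itemize}
\end{lemma}

\begin{proof}
The inequality $\gamma(2s-1)>s(t-1)$ is equivalent to $s(t-2\gamma)<s-\gamma$, and also to $(2s-1)(s-\gamma)<s(2s-t)$. Since $\gamma<s$, it implies $2s-1>t-1>0$. This gives (i). Part (ii) follows from $t>1$ and the identities
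\begin{equation}\label{eq:identities}
M^{2s-2\gamma}=m^{2s},\qquad m\,m_*^{2s-t}=m^{2s}.
\end{equation}

In cases I--III we have $\psi(z)=z^\alpha$ and $m^{2s}v(m)=m^{2s/\alpha}$ with the same $\alpha$, which gives (iii). In case IV we may assume $\varrho>0$. Put $L=\log(e+1/\varrho)$. The first hypothesis reads $\varrho^2m^{4s}L\le1$ and implies $\log(em)\le CL$. The second reads $\varrho^2m^{4s}L\ge1$ and implies $L\le C\log(em)$. Indeed, $L$ is bounded for $\varrho\ge1$, while for $\varrho<1$ we have $L\le2/\varrho$ and hence $m^{4s}\ge1/(2\varrho)$. Both conclusions follow.
\end{proof}

We use the following two concentration results.

\begin{theorem}[{\cite[Thm.~4.1]{Pinelis}}]\label{thm:pinelis}
There is an absolute constant $C$ such that, for $p\ge2$ and independent centered random elements $Z_1,\dots,Z_N$ of a separable Hilbert space,
\[
\Big\|\sum_iZ_i\Big\|_{L^p}\le C\sqrt p\,\Big(\sum_i\E\norm{Z_i}^2\Big)^{1/2}+Cp\,\Big(\E\max_i\norm{Z_i}^p\Big)^{1/p}.
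\]
\end{theorem}

\begin{theorem}[{\cite[Thm.~1.1]{Tropp}}]\label{thm:tropp}
Let $\xi_1,\dots,\xi_N$ be i.i.d.\ in $\R^m$ with $\E\,\xi_i\otimes\xi_i=I$ and $\norm{\xi_i}^2\le L$. Then $\frac1N\sum_i\xi_i\otimes\xi_i\ge\frac12I$ with probability at least $1-m\exp(-N/(8L))$.
\end{theorem}

Finally, for a deterministic linear map $H:(\R^N,\norm\cdot_N)\to\cH$ and $p\ge2$,
\begin{equation}\label{eq:gauss}
\norm{H\be}_{L^p}\le\sqrt{p/N}\,\norm H_\HS .
\end{equation}
This follows from the singular value decomposition, Minkowski's inequality in $L^{p/2}$ and $\norm{\epsilon_1}_{L^p}\le\sqrt p$.

\section{Concentration result}\label{sec:conc}

In this section $\nu\in\cP^\star(t,\gamma,D)$ and $\fd\in\Theta(s,R)$. We begin with a single level $n$. Put
\[
T_n=B_X+n^{2\gamma-t}Q_n,\qquad \mu_n=D^{-1}n^{-t},
\]
so that $\E T_n\ge\mu_nI$. Let $F_n$ be the spectral projection of $T_n$ for the interval $[0,\mu_n/2)$. Let $T_n^\sharp$ be the inverse of $T_n$ on $\ker F_n$, extended by zero on the range of $F_n$, and set
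\[
L_n=T_n^\sharp\Phi^* .
\]
Then $L_n\by$ minimizes \eqref{eq:relaxed} over $\ker F_n$. The computation takes place in the finite-dimensional span of $V_n$ and the $\varphi(x_i)$. The next two lemmas do not need $s>\gamma$.

\begin{lemma}\label{lem:det}
For every design $X$,
\[
\norm{L_n}^2\le2Dn^t,\qquad \norm{L_n\Phi Q_n}\le1+\sqrt{2D}\,n^\gamma,\qquad (I-L_n\Phi)P_n=F_nP_n .
\]
\end{lemma}

\begin{proof}
Put $\alpha=n^{2\gamma-t}$. We have
\[
L_nL_n^*+\alpha T_n^\sharp Q_nT_n^\sharp=T_n^\sharp T_nT_n^\sharp=T_n^\sharp\le2Dn^tI .
\]
This gives the first bound and $\|\alpha T_n^\sharp Q_n\|^2\le2Dn^{2\gamma}$. The other claims now follow from $L_n\Phi=T_n^\sharp B_X=I-F_n-\alpha T_n^\sharp Q_n$.
\end{proof}

Forcing $F_n=0$ would in general require logarithmic oversampling. We only need $F_n$ to be small on each fixed vector.

\begin{lemma}\label{lem:F}
For every deterministic $h\in\cH$ and $p\ge2$,
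\[
\norm{F_nh}_{L^p}\le C\sqrt{pn^t/N}\,\norm h .
\]
\end{lemma}

\begin{proof}
Let $\omega=\sup_{\norm h\le1}\norm{F_nh}_{L^p}\le1$. Fix $h$ with $\norm h\le1$ and put $u=(\E T_n)^{-1}h$. This vector is deterministic, and
\[
\norm u\le\mu_n^{-1},\qquad\norm u_\nu^2\le\ip hu\le\mu_n^{-1}.
\]
Since $h=T_nu+(B_\nu-B_X)u$ and $\norm{F_nT_nu}\le\frac{\mu_n}2\norm{F_nu}$, we obtain
\[
\norm{F_nh}_{L^p}\le\frac\omega2+\norm{(B_\nu-B_X)u}_{L^p}.
\]
The vectors $\ip{u}{\varphi(x_i)}\varphi(x_i)$ have norm at most $\mu_n^{-1}$ and second moment at most $\norm u_\nu^2\le\mu_n^{-1}$. By theorem \ref{thm:pinelis}, the last term is at most $C(\sqrt z+z)$, where $z=p/(N\mu_n)$. Taking the supremum over $h$ gives $\omega\le2C(\sqrt z+z)$. Together with $\omega\le1$, this proves the claim.
\end{proof}

Next we combine the levels. Assume $s>\gamma$ and fix $m\in\N$. Put $n_j=2^jm$, and let $J\ge0$ be the smallest integer with $n_J\ge M$, so that $n_J<2M$. We define subspaces $V_m=U_0\supset U_1\supset\dots\supset U_J$, writing $\Pi_U$ for the orthogonal projection onto $U$.

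In case I, take $U_j=V_m$ for all $j$. In the other cases put, for $0\le j<J$,
\[
w_j=\begin{cases}\min\{n_j/\bar n,\ \bar n/n_j\}^{|s-t|}&\text{in cases II and III},\\ J^{-1/2}&\text{in case IV},\end{cases}
\]
so that $\sum_jw_j^2\le C$. Let $U_{j+1}$ be the span of those left singular vectors of
\[
\Pi_{U_j}L_{n_j}\Phi\Lambda_{n_j}
\]
whose singular values exceed $2^{js}w_j$. These are the directions that the tail of $\fd$ may still contaminate at level $n_j$, and they are passed on to the next level.

Let $W_j=U_j\ominus U_{j+1}$ for $j<J$ and $W_J=U_J$. Then $V_m$ is the orthogonal sum of the $W_j$, and we define
\[
H_m=\sum_{j=0}^J\Pi_{W_j}L_{n_j}.
\]
This operator depends on $X$ but not on $\by$. For $\gamma=0$ it is simply $P_mL_m$.

\begin{proposition}\label{prop:var}
For every design $X$ we have $\norm{H_m}_\HS^2\le Cv(m)$.
\end{proposition}

\begin{proof}
By orthogonality and lemma \ref{lem:det},
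\begin{equation}\label{eq:HSsum}
\norm{H_m}_\HS^2\le2D\sum_{j=0}^Jn_j^t\dim W_j .
\end{equation}
In case I this is at most $CmM^t$. In the other cases, the term $j=0$ of the sum is at most $m^{t+1}\le v(m)$. Put $\tau_j=\|\Phi\Lambda_{n_j}\|_\HS^2$. An operator $S$ has at most $\norm S_\HS^2/z^2$ singular values above $z$. Hence $\dim U_{j+1}\le2Dn_j^t\tau_j4^{-js}w_j^{-2}$, and
\begin{equation}\label{eq:level}
n_{j+1}^t\dim W_{j+1}\le Cm^{2s}n_j^{2t-2s}w_j^{-2}\tau_j,\qquad0\le j<J.
\end{equation}

In case II we have $n_j<\bar n$ and $n_j^{2t-2s}w_j^{-2}=\bar n^{2t-2s}$. By lemma \ref{lem:arith}(ii), the right-hand side of \eqref{eq:level} is then $Cv(m)\tau_j$. The same holds in case III for those $j$ with $n_j\ge\bar n$. The remaining $j$ contribute at most $(2\bar n)^tm=2^tv(m)$ in total, because $\sum_j\dim W_j=m$. In case IV the right-hand side of \eqref{eq:level} is $Cm^{2s}J\tau_j\le Cv(m)\tau_j$. Since $\sum_j\tau_j\le\kappa$ by lemma \ref{lem:tail}, the claim follows from \eqref{eq:HSsum}.
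\end{proof}

\begin{proposition}\label{prop:step}
Let $h\in\cH$ be deterministic with $Q_mh=Q_m\fd$, and let $p\ge2$. Then
\[
\norm{h-H_m(\Phi h+\delta\be)}_{L^p}\le C\left[\sqrt{\frac{pM^t}N}\,\norm h+Rm^{-s}+\delta\sqrt{\frac{p\,v(m)}N}\,\right].
\]
\end{proposition}

\begin{proof}
We have $h=P_{n_j}h+Q_{n_j}\fd$ and $\Pi_{W_j}Q_{n_j}=0$. The identity in lemma \ref{lem:det} therefore gives
\begin{equation}\label{eq:decomp}
h-H_m\Phi h=Q_m\fd+\sum_{j=0}^J\Pi_{W_j}F_{n_j}P_{n_j}h-\sum_{j=0}^J\Pi_{W_j}L_{n_j}\Phi Q_{n_j}\fd .
\end{equation}
The first term has norm at most $Rm^{-s}$. In the first sum we discard the projections $\Pi_{W_j}$ and apply lemma \ref{lem:F}. Its $L^p$ norm is thus at most
\[
C\sum_{j=0}^J\sqrt{pn_j^t/N}\,\norm h\le C\sqrt{pM^t/N}\,\norm h .
\]

The terms of the second sum are orthogonal. For $j<J$ they vanish in case I. In the other cases $\|\Pi_{W_j}L_{n_j}\Phi\Lambda_{n_j}\|\le2^{js}w_j$ by construction, so by lemma \ref{lem:tail} the $j$th term has norm at most $Cw_jRm^{-s}$. By lemma \ref{lem:det}, the term $j=J$ has norm at most
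\[
CRn_J^{\gamma-s}\le CRM^{\gamma-s}=CRm^{-s}.
\]
Hence the second sum has norm at most $CRm^{-s}$ for every $X$. Finally, the noise term is bounded by applying \eqref{eq:gauss} conditionally on $X$, together with proposition \ref{prop:var}.
\end{proof}

It remains to remove the term proportional to $\norm h$. Let $m=2^K$ and $N\ge2m$. Take disjoint batches of the sample, of sizes
\[
N_r=\lfloor2^{r-K-1}N\rfloor\ge2^{r-K-2}N,\qquad r=0,\dots,K.
\]
Let $\Phi^{(r)}$ and $\by^{(r)}$ be the sampling operator and the data of batch $r$, and let $H^{(r)}$ be the operator $H_{2^r}$ built from that batch. Define
\begin{equation}\label{eq:iteration}
g_{-1}=0,\qquad g_r=g_{r-1}+H^{(r)}\big(\by^{(r)}-\Phi^{(r)}g_{r-1}\big),\qquad\hat f_m=g_K .
\end{equation}

\begin{theorem}\label{thm:moments}
There is an increasing function $\Gamma:[0,\infty)\to(0,\infty)$, depending only on $s,t,\gamma,D$, such that for $m=2^K\le N/2$ and $p\ge2$,
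\[
\|\hat f_m-\fd\|_{L^p}\le\Gamma\left(\frac{pM^t}N\right)\Delta,\qquad\text{where}\quad\Delta=Rm^{-s}+\delta\sqrt{\frac{p\,v(m)}N}.
\]
\end{theorem}

\begin{proof}
Put $E_r=\|\fd-g_r\|_{L^p}$. The residual $h=\fd-g_{r-1}$ is independent of batch $r$. Since $g_{r-1}\in V_{2^r}$, it satisfies $Q_{2^r}h=Q_{2^r}\fd$. Moreover,
\[
\fd-g_r=h-H^{(r)}(\Phi^{(r)}h+\delta\be^{(r)}).
\]
We apply proposition \ref{prop:step} conditionally on the earlier batches. The value of $M^t$ at dimension $2^r$ is at most $2^{-(K-r)t}M^t$, and $v(2^r)\le2^{r-K}v(m)$ by lemma \ref{lem:arith}(ii). With $\omega=C\sqrt{pM^t/N}$ we obtain
\[
E_r\le\omega\,2^{-(K-r)(t-1)/2}E_{r-1}+C2^{(K-r)s}\Delta .
\]
Also $E_{-1}\le R\le2^{(K+1)s}\Delta$. Unrolling the recursion gives
\[
E_K\le C\Delta\sum_{l=0}^\infty(2^s\omega)^l\,2^{-(t-1)l(l-1)/4}.
\]
Because $t>1$, the series converges for every $\omega$.
\end{proof}

{\bf Proof of theorem \ref{thm:prob}.}
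Take $p=\log(8/\eta)>2$. Condition \eqref{eq:eta} gives $pM^t/N\le1$ and $N\ge2M^t\ge2m$. By theorem \ref{thm:moments} and Markov's inequality, the error exceeds $e\Gamma(1)\Delta$ with probability at most $e^{-p}\le\eta$.
\hfill$\square$

\section{Expected reconstruction error}\label{sec:exp}

The bound in expectation follows from the same moment estimate.

{\bf Proof of theorem \ref{thm:exp}.}
We may assume $p\ge2$. If no $m$ satisfies the rule, then $a>2^{-s}$ and the error is at most $R\le2^sRa$.

Otherwise $a<1$ and $\frac14a^{-1/s}<m\le\frac12a^{-1/s}$. From $a\ge N^{-(s-\gamma)/t}$ we get $m\le M^t\le N/2$. From $m^{-s}\ge a\ge\psi(\varrho)$ and lemma \ref{lem:arith}(iii) we get
\[
\delta\sqrt{v(m)/N}=R\varrho\sqrt{v(m)}\le CRm^{-s}.
\]
Theorem \ref{thm:moments} now bounds the error by $C\sqrt p\,\Gamma(p/2)Rm^{-s}\le C_pRa$.
\hfill$\square$

\medskip
We complement this with a result on the estimator of \cite{Helin}. Let $f_{m,N}$ be the minimum-norm minimizer of $\norm{\Phi f-\by}_N$ over $V_m$. Let $g_{m,N}$ equal $f_{m,N}$ if $\norm{f_{m,N}}\le\bar R$, and zero otherwise. The cut-off level used in \cite{Helin} satisfies the hypothesis below.

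\begin{proposition}\label{prop:ML}
Fix $s,\delta,R,p,q>0$. Let $m=\lceil\varrho^{-2/(2s+t+1)}\rceil$, and suppose $2R\le\bar R\le N^q$ for large $N$. Then
\[
\limsup_{N\to\infty}\ \sup_{\nu,\fd}\ \frac{\|g_{m,N}-\fd\|_{L^p}}{R\varrho^{2s/(2s+t+1)}}\le C_p,
\]
where the supremum is over $\nu\in\cP^>(t,D_1)\cap\cP^\times(0,D_2)$ and $\fd\in\Theta(s,R)$.
\end{proposition}

\begin{proof}
Assume $p\ge2$, and take $N$ so large that $m^{t+1}\le N$. Let $B_m$ be the restriction of $P_mB_\nu P_m$ to $V_m$, and put
\[
\xi_i=B_m^{-1/2}P_m\varphi(x_i),\qquad\Sigma=\frac1N\sum_i\xi_i\otimes\xi_i .
\]
Then $\E\Sigma=I$ on $V_m$, $\E\norm{\xi_i}^2=m$ and $\norm{\xi_i}^2\le m^t/D_1$. By theorem \ref{thm:tropp}, the event $\Omega_+=\{\Sigma\ge\frac12I\}$ fails with probability at most $m\exp(-D_1Nm^{-t}/8)$, which decays faster than any power of $N$. The error never exceeds $R+N^q$, so the complement of $\Omega_+$ is negligible.

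Put $h=(I-G_m)\fd=(I-G_m)Q_m\fd$. Then $\norm h\le(1+D_2)Rm^{-s}$ and $P_mB_\nu h=0$. Hence $Z_i=(Ah(x_i)+\delta\epsilon_i)\xi_i$ is centered, and for $r\in\{2,p\}$,
\[
N\,\E\norm{Z_i}^r\le C_p(\norm h+\delta)^r\,Nm\cdot m^{t(r-2)/2}\le C_p(\norm h+\delta)^r(Nm)^{r/2}.
\]
On $\Omega_+$ the normal equations give $f_{m,N}-G_m\fd=B_m^{-1/2}\Sigma^{-1}N^{-1}\sum_iZ_i$. By theorem \ref{thm:pinelis},
\[
\|{\bf 1}_{\Omega_+}(f_{m,N}-\fd)\|_{L^p}\le\norm h+C_p(\norm h+\delta)\sqrt{\frac{m^{t+1}}N}\le C_pR\left(m^{-s}+\varrho\,m^{\frac{t+1}2}\right).
\]
The cut-off cannot increase the error, because $\norm{f_{m,N}}>2R$ implies $\|f_{m,N}-\fd\|>R\ge\|\fd\|$. Inserting $m$ completes the proof.
\end{proof}

\section{Minimax optimality}\label{sec:minimax}

\subsection{Preliminaries}

Let $\dom=\N\times\{z\in\R^2:|z|\le1\}\subset\R^3$, and define $A$ through \eqref{eq:feature} by
\begin{equation}\label{eq:A}
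\varphi(i,z)=z_1e_i+z_2e_{2i}.
\end{equation}
This operator is one-to-one, and its range is the reproducing kernel Hilbert space with kernel $\ip{\varphi(x)}{\varphi(x')}$. Fix $D_1,D_2,D_3$ and $\cP'$ as in theorem \ref{thm:minimax}, and denote the left-hand side of the inequality there by $\mathcal R_p$. In this subsection $s>0$ is arbitrary.

We construct designs under which a coefficient of $\fd$ is masked by a sequence of ever smaller coefficients at higher indices. Fix $m\in\N$ and a non-empty subset $\cB$ of the $m$ even integers in $[2m,4m)$. To each $b\in\cB$ attach an integer $\ell_b\ge0$, the \emph{chain} of indices $b,2b,\dots,2^{\ell_b}b$, and a \emph{profile} $(\pi_{b,l})$ with
\begin{equation}\label{eq:profile}
2^{-ls}\le\pi_{b,l}\le2^{-ls/2},\qquad0\le l\le\ell_b .
\end{equation}
Distinct chains are disjoint, $\pi_{b,0}=1$ and $\sum_l\pi_{b,l}^2\le\kappa$. An index belonging to no chain is called \emph{free}. All odd indices are free. Put
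\[
\beta_{b,l}=2\kappa D_1(2^lb)^{-t},\qquad
\phi_{b,l}=\frac{e_{2^lb}}{\pi_{b,l}}-\frac{e_{2^{l+1}b}}{\pi_{b,l+1}}\quad(l<\ell_b),\qquad\phi_{b,\ell_b}=e_b .
\]

The measure $\nu$ is defined as follows. For each free $i$, it gives mass $D_1i^{-t}$ to a point with $\varphi(x)=e_i$. For each pair $(b,l)$, it gives mass $\beta_{b,l}\norm{\phi_{b,l}}^2$ to a point with $\varphi(x)=\phi_{b,l}/\norm{\phi_{b,l}}$. The remaining mass is placed at a point with $\varphi(x)=0$. Thus
\[
B_\nu=\sum_{i\text{ free}}D_1i^{-t}\,e_i\otimes e_i+\sum_{b\in\cB}\sum_{l=0}^{\ell_b}\beta_{b,l}\,\phi_{b,l}\otimes\phi_{b,l}.
\]

\begin{lemma}\label{lem:design}
If $c_0\in(0,1]$ is small enough, depending only on $s,t,D_1,D_2$, then the conditions
\begin{itemize}
\item[(a)] $2^{l(s-\gamma)}\le c_0m^\gamma$ for $1\le l\le\max_b\ell_b$,
\item[(b)] $\sum_{b\in\cB}\sum_{l=0}^{\ell_b}(2^lm)^{-t}\pi_{b,l}^{-2}\le c_0$
\end{itemize}
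imply that $\nu$ is a well-defined probability measure in $\cP'$.
\end{lemma}

\begin{proof}
The free indices have mass at most $D_1\zeta(t)<1$. The chains have mass at most $(1+2^t)\sum_{b,l}\beta_{b,l}\pi_{b,l}^{-2}\le Cc_0$. For small $c_0$ the total is less than one.

The span of each chain, and the line through each free $e_i$, is invariant under $B_\nu$ and all $P_n$. The conditions defining $\cP^>$ and $\cP^\times$ can therefore be checked on each of these orthogonal blocks, and they are clear for free indices. Testing with $e_i$, where $i$ is the largest odd integer not exceeding $n$, gives $\lambda_n\le2^tD_1n^{-t}$. Hence $\nu\in\cP^<(t,D_3)$.

Fix a chain and drop the subscript $b$. Let $r\le\ell$ and $u=\sum_{l\le r}z_l\pi_le_{2^lb}$, and set $z_l=0$ for $l>r$. Then $\ip u{\phi_l}=z_l-z_{l+1}$ for $l<\ell$, and $\ip u{\phi_\ell}=z_0$. Telescoping from $z_{r+1}=0$ if $r<\ell$, and from $z_0$ if $r=\ell$, we get $\max_l|z_l|\le\sum_{l\le r}|\ip u{\phi_l}|$. By the Cauchy--Schwarz inequality and $t>1$,
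\begin{equation}\label{eq:chain}
\norm u^2\le\kappa\norm u_\nu^2\sum_{l\le r}\beta_l^{-1}\le D_1^{-1}(2^rb)^t\norm u_\nu^2 .
\end{equation}
This proves $\nu\in\cP^>(t,D_1)$.

On the chain, $G_nQ_n$ vanishes unless $2^rb\le n<2^{r+1}b$ for some $0\le r<\ell$. In that case let $h=Q_nh$ lie in the span of the chain, and put $u=G_nh$. We have $\ip h{\phi_l}=0$ for $l<r$ and for $l=\ell$, while $\ip u{\phi_l}=0$ for $r<l<\ell$. Therefore
\[
\norm u_\nu^2=\ip{B_\nu h}u=\beta_r\ip h{\phi_r}\ip u{\phi_r}\le\beta_r^{1/2}\pi_{r+1}^{-1}\norm h\norm u_\nu .
\]
By \eqref{eq:chain}, \eqref{eq:profile} and (a),
\[
\norm u\le\sqrt{2\kappa}\,2^{(r+1)s}\norm h\le\sqrt{2\kappa}\,c_0(2^{r+1}m)^\gamma\norm h\le\sqrt{2\kappa}\,c_0n^\gamma\norm h .
\]
Thus $\nu\in\cP^\times(\gamma,D_2)$ once $\sqrt{2\kappa}\,c_0\le D_2$.
\end{proof}

We fix such a $c_0$, with $\kappa D_1c_0\le1/2$ in addition.

\begin{proposition}\label{prop:cube}
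Assume (a) and (b). Suppose that $C_1>0$ and the amplitudes $a_b>0$ satisfy
\begin{itemize}
\item[(c)] $\sum_{b:\,\ell_b\ge l}a_b^2\pi_{b,l}^2\le C_1(2^lm)^{-2s}$ for all $l\ge0$,
\item[(d)] for each $b\in\cB$, either $a_b^2\le C_1\varrho^2(2^{\ell_b}m)^t$ or $N\le c_0(2^{\ell_b}m)^t$.
\end{itemize}
Then $\mathcal R_p\ge c_pR(\sum_ba_b^2)^{1/2}$ for every $p>0$, where $c_p$ also depends on $C_1$.
\end{proposition}

\begin{proof}
For $\sigma\in\{-1,1\}^\cB$ and a small constant $\vartheta>0$, put
\[
f_\sigma=\vartheta R\sum_{b\in\cB}\sigma_ba_bu_b,\qquad u_b=\sum_{l=0}^{\ell_b}\pi_{b,l}\,e_{2^lb}.
\]
If $2^lb>n$, then $2^lm>(n+1)/4$. Hence (c) gives
\[
\norm{Q_nf_\sigma}^2\le\vartheta^2R^2C_1\sum_{l:\,2^lm>(n+1)/4}(2^lm)^{-2s}\le CC_1\vartheta^2R^2(n+1)^{-2s}.
\]
So $f_\sigma\in\Theta(s,R)$ when $\vartheta$ is small.

The vector $u_b$ is orthogonal to $\phi_{b,l}$ for all $l<\ell_b$. Among the atoms of $\nu$, the function $Au_b$ is therefore non-zero only at the one with $\varphi(x)=e_b$, where it equals one. That atom has mass $\beta=\beta_{b,\ell_b}\le\kappa D_1(2^{\ell_b}m)^{-t}$.

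Consider the two laws of the sample for sign vectors differing only at $b$. Under the second alternative in (d), their total variation distance is at most the probability of sampling this atom, which is at most $N\beta\le1/2$. Under the first alternative we have $\delta>0$, and their Kullback--Leibler divergence is
\[
2\beta\vartheta^2a_b^2\varrho^{-2}\le2\kappa D_1C_1\vartheta^2 .
\]
By Pinsker's inequality, the total variation distance is again at most $1/2$ when $\vartheta$ is small.

Let $\tilde f$ be any estimator, and let $\tilde\sigma_b\in\{-1,1\}$ be the sign of $\ip{\tilde f}{e_b}$. Put $S=\sum_ba_b^2$ and $Z=\sum_ba_b^2{\bf 1}\{\tilde\sigma_b\ne\sigma_b\}$. Then $\|\tilde f-f_\sigma\|^2\ge\vartheta^2R^2Z$. If $\sigma$ is uniformly distributed, the total variation bound shows that each sign is missed with probability at least $1/4$. Thus $\E Z\ge S/4$. As $Z\le S$, it follows that $\Prob(Z\ge S/8)\ge1/8$. For some $\sigma$ we therefore have $\|\tilde f-f_\sigma\|_{L^p}\ge8^{-1/p}\vartheta R\sqrt{S/8}$.
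\end{proof}

\subsection{Proof of strong minimax optimality}

We now choose the chains.

{\bf Proof of theorem \ref{thm:minimax}.}
We show that there are constants $m_0$ and $c_1>0$ such that
\begin{equation}\label{eq:goal}
\mathcal R_p\ge c_pRm^{-s}
\end{equation}
whenever $m\ge m_0$ and either $N\le c_1M^t$ or $m^{-s}\le\psi(\varrho)$. Taking the smallest such $m$ in each alternative gives $\mathcal R_p\ge c_pRN^{-(s-\gamma)/t}$ and $\mathcal R_p\ge c_pR\min\{1,\psi(\varrho)\}$, and hence the stated bound. Below, $\theta\in(0,1/2)$ is a small constant, and $m_0$ is chosen after $\theta$.

\emph{Step 1: chains of equal length.} Suppose the real numbers $n$ and $k$ satisfy
\begin{equation}\label{eq:nk}
m\le n\le M,\qquad1\le k\le m,\qquad kn^{2s-t}\le m^{2s}.
\end{equation}
Let $\ell$ be the largest non-negative integer with $2^\ell m\le\theta n$, or $\ell=0$ if there is none. In either case $2^\ell m\ge\theta n/2$. Take $\lfloor k\rfloor$ chains with
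\[
\ell_b=\ell,\qquad\pi_{b,l}=2^{-ls},\qquad a_b^2=m^{-2s}/\lfloor k\rfloor .
\]
Then $\sum_ba_b^2=m^{-2s}$ and (c) holds. For $1\le l\le\ell$ we have $2^{l(s-\gamma)}\le(\theta M/m)^{s-\gamma}=\theta^{s-\gamma}m^\gamma$, so (a) holds for small $\theta$.

The sum in (b) is at most $km^{-t}\sum_{l=0}^\ell2^{l(2s-t)}$. If $\ell=0$ or $2s\le t$, this is at most $m^{1-t}(\ell+1)\le Cm^{1-t}\log(em)$, which is below $c_0$ for large $m$. Otherwise, by \eqref{eq:nk}, it is at most
\[
Ckm^{-t}(\theta n/m)^{2s-t}\le C\theta^{2s-t},
\]
which is below $c_0$ for small $\theta$. To obtain \eqref{eq:goal} from proposition \ref{prop:cube}, it only remains to check (d).

\emph{Step 2: the sampling term.} Take $(n,k)=(M,1)$. Since $2\gamma\le t$, condition \eqref{eq:nk} follows from \eqref{eq:identities}. If $N\le c_1M^t$ with $c_1=c_0(\theta/2)^t$, the second alternative in (d) holds.

\emph{Step 3: the noise term in cases I--III.} Take $n=\bar n$ and $k=v(m)\bar n^{-t}$. Thus $k=m$ in cases I and III, and $k=M^{t-2\gamma}$ in case II. Condition \eqref{eq:nk} follows from lemma \ref{lem:arith}(i) and \eqref{eq:identities}. If $m^{-s}\le\psi(\varrho)$, lemma \ref{lem:arith}(iii) gives
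\[
a_b^2\le\frac{2\bar n^t}{m^{2s}v(m)}\le C\varrho^2\bar n^t\le C(2/\theta)^t\varrho^2(2^\ell m)^t,
\]
which is the first alternative in (d).

\emph{Step 4: the noise term in case IV.} Here $s=t$, $m_*^t=m^{2t-1}$ and $M\le m^2$. We use chains of many lengths at once. Let
\[
\mathcal L=\{\ell\in\N:m_*\le2^\ell m\le\sqrt{m_*M}\},\qquad L=|\mathcal L| .
\]
By lemma \ref{lem:arith}(i), for large $m$ we have $c\log(em)\le L\le C\log(em)$, $\sqrt{m_*M}\le\theta M$, and $L2^{-\ell t/2}\le1$ for all $\ell\in\mathcal L$. Also $m^{1/2}\le m^t2^{-\ell t}\le m$ for $\ell\in\mathcal L$.

For each $\ell\in\mathcal L$ take $k_\ell=\lfloor\theta m^t2^{-\ell t}\rfloor$ chains with $\ell_b=\ell$. This is possible because $\sum_\ell k_\ell\le2\theta m\le m$. For large $m$ we have $k_\ell\ge\frac\theta2m^t2^{-\ell t}$. Give these chains the profile and amplitude
\[
\pi_{b,l}^2=4^{-lt}\max\{1,\ L2^{-(\ell-l)t/2}\},\qquad a_b^2=\frac{m^{-2t}}{Lk_\ell}.
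\]
The maximum is at most $2^{lt/2}$, so \eqref{eq:profile} holds. We have $\sum_ba_b^2=m^{-2t}$, and (a) holds as in step 1. The sum in (b) is at most
\[
\sum_{\ell\in\mathcal L}\frac{k_\ell}{Lm^t}\sum_{l=0}^\ell2^{lt}2^{(\ell-l)t/2}\le C\sum_{\ell\in\mathcal L}\frac{k_\ell2^{\ell t}}{Lm^t}\le C\theta,
\]
which is below $c_0$ for small $\theta$. The sum in (c) is at most
\[
(2^lm)^{-2t}\sum_{\ell\in\mathcal L,\ \ell\ge l}\left(\frac1L+2^{-(\ell-l)t/2}\right)\le C(2^lm)^{-2t}.
\]
Finally, if $m^{-s}\le\psi(\varrho)$, lemma \ref{lem:arith}(iii) gives
\[
\frac{a_b^2}{(2^\ell m)^t}\le\frac2{\theta Lm^{4t}}\le\frac C{\theta m^{2s}v(m)}\le\frac C\theta\varrho^2,
\]
which is (d). Proposition \ref{prop:cube} yields \eqref{eq:goal}.

The last assertion of the theorem follows from theorem \ref{thm:exp} and lemma \ref{lem:classes}.
\hfill$\square$

\medskip
The same tools settle the remaining values of $s$.

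\begin{proposition}\label{prop:degenerate}
Let $0<s\le\gamma$ and $Y=\min\{N,\varrho^{-2}\}$, with $Y=N$ if $\delta=0$. Put $a=1$ if $s<t/2$, and $a=\log^{-1/2}(e+Y)$ if $s=\gamma=t/2$. Then theorem \ref{thm:minimax} holds with this $a$, and the bound of theorem \ref{thm:exp} holds for a suitable estimator.
\end{proposition}

\begin{proof}
For the lower bound take one chain, with $\ell_b=\ell$, $\pi_{b,l}=2^{-ls}$ and $a_b=m^{-s}$. Let $\ell$ be the smallest non-negative integer with $c_02^{\ell t}\ge Y$. Then (c) and (d) hold with $C_1=1$. Condition (a) holds once $c_0m^\gamma\ge1$. The sum in (b) equals $m^{-t}\sum_{l=0}^\ell2^{l(2s-t)}$. If $s<t/2$, a large constant $m$ therefore suffices. If $s=t/2$, we can take $m$ with $m^t\le C(\ell+1)\le C\log(e+Y)$. In both cases proposition \ref{prop:cube} gives $\mathcal R_p\ge c_pRa$.

For the upper bound, the zero estimator suffices if $s<t/2$ or $Y<2^{2t+3}$. Otherwise let $m=2^J$ be the largest power of two with $m^{2t+3}\le Y$, so that $J\ge c\log(e+Y)$. Among the levels $n_j=2^jm\le m^2$, $0\le j<J$, choose the level $n$ minimizing $\norm{\Phi\Lambda_n}_\HS$. By lemma \ref{lem:tail}, $\norm{\Phi\Lambda_n}_\HS^2\le\kappa/J$. For $\hat f=P_mL_n\by$ we have, as in \eqref{eq:decomp},
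\[
\fd-\hat f=Q_m\fd+P_mF_nP_n\fd-P_mL_n\Phi Q_n\fd-\delta P_mL_n\be .
\]
The second term is bounded in norm by $\sum_j\|F_{n_j}P_{n_j}\fd\|$. For $p\ge2$, lemmas \ref{lem:tail}, \ref{lem:det} and \ref{lem:F}, together with \eqref{eq:gauss} and $s=t/2$, give
\[
\|\fd-\hat f\|_{L^p}\le C_pR\left(m^{-s}+\frac{m^t}{\sqrt N}+J^{-1/2}+\varrho\,m^{t+\frac12}\right)\le C_pRJ^{-1/2}.
\]
This is the required bound.
\end{proof}

\begin{remark}
In \cite{Helin} the map $A:\cH\to H_k$ is taken to be compact, while \eqref{eq:A} is compact only as a map into $L^2(\dom,\nu)$. The lower bounds persist for compact operators if these may depend on $N$ and $\varrho$. Compose $A$ with the diagonal operator with entries $d_i=\min\{1,(i_0/i)^{(t-1)/4}\}$, where $i_0$ exceeds all chain indices, and divide the mass of each free atom by $d_i^2$. For large $i_0$ the total mass stays below one, and $B_\nu$ and the functions $Af_\sigma$ are unchanged.
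\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined the minimax risk of linear statistical inverse learning under projection-based assumptions, up to constants and in the worst case over the forward operator. The result covers every smoothness, sample size and noise level, and every polynomial growth of the Galerkin projections. With bounded projections, the rate of \cite{Helin} holds for all $s>0$ until it reaches the sampling error $RN^{-s/t}$. With growing projections, the exponent is strictly smaller, and uniform consistency can fail altogether.

The estimator uses the parameters $s,t,\gamma,D$ and the ratio $\delta/R$. We have not addressed how to choose them from the data. Another open question is whether the rates for $\gamma>0$ can be attained by a single penalized least squares problem whose penalty does not depend on the design.

\end{document}
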